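# The covariance extension equation with perturbed parameters: when uniqueness survives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalar covariance extension equation has a unique solution for every choice of spectral zeros if its parameters $(u,U)$ come from an analytic interpolation problem. This paper asks whether they have to. We show that uniqueness survives all small perturbations of $(u,U)$ if and only if the $n+1$ interpolation conditions admit no interpolant of degree at most $n-2$, and none of degree $n-1$ with a zero or pole at $\pm1$. If a strict interpolant has degree $n-k$ with $k\ge2$, and the $k$ superfluous spectral zeros are placed at $1-\delta$, the smallest perturbation that destroys uniqueness has exact order $\delta^{k-1}$. Finally, for $n\ge6$ and near generic data of positive degree at most $n-2$, uniqueness for all spectral zeros along the homotopy $\lambda(u,U)$ forces $(u,U)$ to come from an interpolation problem.

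## 1. Introduction

Let $z_0=0,z_1,\dots$ be finitely many distinct points of the open unit disc $\mathbb D$, with multiplicities $n_j$ adding up to $n+1$. Spectral estimation and robust control both call for a real rational function $\varphi$, analytic with positive real part in $\mathbb D$, such that
$$\varphi^{(i)}(z_j)/i!=w_{ji},\qquad i=0,\dots,n_j-1. \tag{1}$$
We assume throughout that the data are self-conjugate, that $w_{00}=\frac12$, and that the Pick matrix is positive definite. Such a $\varphi$ is an *interpolant*. It is *strict* if it is analytic with positive real part on the closed disc. The least degree of a strict interpolant is the *positive degree* of the data.

The strict interpolants of degree at most $n$ are parameterized by their spectral zeros, that is, by a polynomial $\sigma(z)=z^n+\sigma_1z^{n-1}+\dots+\sigma_n$ with all roots in $\mathbb D$ [6, 7, 8]. They can be computed from the *Covariance Extension Equation* (CEE)
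$$P=\Gamma(P-Phh'P)\Gamma'+gg',\qquad g=u+U\sigma+U\Gamma Ph. \tag{2}$$
Here $\sigma=(\sigma_1,\dots,\sigma_n)'$, $h=(1,0,\dots,0)'$, $J$ is the upward shift, and $\Gamma=J-\sigma h'$. By a *solution* we always mean a symmetric $P\ge0$ with $h'Ph<1$. We call a real pair $(u,U)$ *well posed* if (2) has exactly one solution for every such $\sigma$.

Byrnes and Lindquist [3] introduced (2) for covariance extension, and a continuation method was given in [4]. Lindquist [5] observed that the equation is universal: other interpolation problems only change $(u,U)$. Cui and Lindquist [1, 2] constructed $(u,U)$ for every problem (1), proved that it is well posed, and solved (2) by following $\lambda(u,U)$ from $\lambda=0$ to $\lambda=1$.

How far does this universality go? The pair $(u,U)$ has $n(n+1)$ entries, whereas the nodes and values in (1) supply only $2n$ parameters. Thus a typical error in $(u,U)$ produces an equation that belongs to no interpolation problem. Such equations do not seem to have been studied. We find that their behavior is governed by the interpolants of low degree. If there are none, all nearby pairs are well posed. If the degree can be reduced by two or more, arbitrarily small errors create additional solutions for suitable $\sigma$.

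Section 2 rewrites (2) as a polynomial equation. Section 3 gives an obstruction to uniqueness for general parameters. Section 4 contains the sharp size of the critical perturbation and the criterion for robust uniqueness. Section 5 proves a local converse to universality, and Section 6 compares the results with earlier work.

## 2. The Covariance Extension Equation

Let $\mathcal R_j$ be the space of real polynomials of degree at most $j$, and let $\mathcal R_j^0$ be the subspace vanishing at $0$. Integrals are over the unit circle $\mathbb T$ with normalized measure. Put
$$p^*(z)=p(1/z),\qquad [p,q]=pq^*+p^*q,\qquad x=\frac{1+z}{1-z},$$
and note that $x^*=-x$. We identify $(u,U)$ with the operator $D:\mathcal R_n\to\mathcal R_n^0$ whose matrix in the basis $1,z,\dots,z^n$ is
$$D=\begin{bmatrix}0&0\\u&U\end{bmatrix}.$$

For problem (1), let $\tau=\prod(z-z_j)^{n_j}$ and pass to $f=(2\varphi-1)/(2\varphi+1)$, which we also call an interpolant. It has the same degree as $\varphi$ and satisfies $|f|\le1$ on $\overline{\mathbb D}$. Strictness means $|f|<1$ there, and $\varphi$ has a zero or pole at $\pm1$ exactly when $|f(\pm1)|=1$.

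The conditions (1) become $f\equiv s \pmod\tau$ for a unique $s\in\mathcal R_n^0$, and the construction in [1] amounts to
$$D\alpha=\text{the remainder of } s\alpha \text{ modulo }\tau. \tag{3}$$
In particular, $u$ is the coefficient vector of $s$. The Pick condition says that $\|D\|_\tau<1$, where the operator norm is induced by $\|\alpha\|_\tau^2=\int|\alpha/\tau|^2$ [10]. We call such a $D$ an *interpolation operator*. If $D$ is one, so is $\lambda D$ for $0\le\lambda\le1$.

For a pair $m=(\alpha,\beta)$ of real polynomials, put $\Phi(m)=\alpha\alpha^*-\beta\beta^*$. Call $m$ *strict* if $\alpha(0)>0$ and $|\beta|<|\alpha|$ on $\overline{\mathbb D}$. For any $D$, define
$$\Omega_D=\{\alpha\in\mathcal R_n:(\alpha,D\alpha)\text{ is strict}\},\qquad \Phi_D(\alpha)=\Phi(\alpha,D\alpha).$$
Then $\Phi_D$ maps $\Omega_D$ into the cone $\mathcal T_+$ of real symmetric Laurent polynomials of degree at most $n$ that are positive on $\mathbb T$. Its derivative is
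$$L_{D,\alpha}v=[\alpha,v]-[D\alpha,Dv],$$
a map between spaces of dimension $n+1$. The substitution $z\to-z$ preserves all these notions, so each statement about $z=1$ has a counterpart at $z=-1$, with $1/x$ in place of $x$.

The first proposition uses a matrix identity from [3]. We check that it needs no interpolation structure.

**Proposition 1.** *For every $D$, the solutions of (2) are in bijection with the $\alpha\in\Omega_D$ satisfying $\Phi_D(\alpha)=\sigma\sigma^*$. Under this bijection $h'Ph=1-\alpha(0)^{-2}$.*

*Proof.* Let $\rho=1/\alpha(0)>0$, and write $\rho\alpha=\binom1y$ and $g=u+Uy$. The equation $\Phi_D(\alpha)=\sigma\sigma^*$ says that
$$\binom1y\binom1y'-\binom0g\binom0g'-\rho^2\binom1\sigma\binom1\sigma'$$
has zero sum along every diagonal. Equivalently, this matrix equals $\operatorname{diag}(P,0)-\operatorname{diag}(0,P)$ for a unique symmetric $P$. Comparing blocks gives
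$$\rho^2=1-h'Ph,\qquad y=\sigma+\Gamma Ph,\qquad P=JPJ'+\rho^2\sigma\sigma'-yy'+gg'.$$
Given the first two relations, the third is (2).

Now $\alpha\in\Omega_D$ if and only if $F=J-yh'=\Gamma-\Gamma Phh'$ is stable, and (2) can be written
$$P=FPF'+\rho^2(\Gamma Ph)(\Gamma Ph)'+gg'.$$
If $F$ is stable, then $P\ge0$. Conversely, suppose $P\ge0$ and $\xi F=\mu\xi$ with $|\mu|\ge1$. The last identity forces $\xi\Gamma Ph=0$, so $\xi\Gamma=\mu\xi$. Since $\Gamma$ is stable, $\xi=0$. ∎

Call $\alpha$ *admissible* for $D$ if $\alpha(0)>0$, $\alpha$ has no zeros in $\mathbb D$, and $|D\alpha|\le|\alpha|$ on $\mathbb T$. By Hurwitz's theorem, a nonzero limit of $\alpha_j\in\Omega_{D_j}$ with $D_j\to D$ is admissible for $D$. If $D$ is an interpolation operator and $\alpha$ is admissible, then $D\alpha/\alpha$ is an interpolant. Part (a) below is known [9], as is the nonsingularity of the Jacobian in the strict case [7, 8].

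**Proposition 2.** *Let $D$ be an interpolation operator.*

*(a) $\Phi_D$ is injective on the admissible polynomials.*

*(b) Let $\alpha=(1-z)^k\alpha_1$ be admissible, where $k\ge0$ and $\alpha_1$ has no zeros on $\mathbb T$. Then $\ker L_{D,\alpha}$ consists of the products $\chi\alpha$, where $\chi$ is an odd polynomial in $x$ of degree at most $k$. For these, $D(\chi\alpha)=\chi D\alpha$.*

*Proof.* Since $\tau$ has degree $n+1$ and all its zeros lie in $\mathbb D$,
$$\int p\,\bar\psi\,|\tau|^{-2}=0\qquad(p\in\mathcal R_n,\ \psi\in\tau H^\infty). \tag{4}$$
Moreover, $\|D\|_\tau<1$ implies that $\Psi=\Phi_D(\alpha)$ is nonzero, and hence positive almost everywhere, for admissible $\alpha$.

(a) Let $\alpha$ and $\tilde\alpha$ give the same $\Psi$, with interpolants $f$ and $\tilde f$. By (4),
$$\|\alpha\tilde f\|_\tau^2-\|\alpha f\|_\tau^2=\|\alpha(\tilde f-f)\|_\tau^2 .$$
Adding the symmetric identity yields
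$$\int(|\alpha|^2-|\tilde\alpha|^2)(|\tilde f|^2-|f|^2)|\tau|^{-2}=\int(|\alpha|^2+|\tilde\alpha|^2)|f-\tilde f|^2|\tau|^{-2}.$$
The left integrand is nonpositive, because $|\alpha|^2=\Psi/(1-|f|^2)$ and likewise for $\tilde\alpha$. Thus $f=\tilde f$ and $|\alpha|=|\tilde\alpha|$ on $\mathbb T$, so $\alpha=\tilde\alpha$.

(b) Write $\beta=D\alpha=(1-z)^k\beta_1$ and $f=\beta/\alpha$. For $v$ in the kernel, put $\chi=v/\alpha$ and $\psi=Dv-fv\in\tau H^\infty$. On $\mathbb T$, the kernel equation reads
$$\Psi\operatorname{Re}\chi=\operatorname{Re}(\beta\bar\psi).$$
By (4), both functions
$$(\beta\chi+\psi)\bar\psi=(Dv)\bar\psi,\qquad \beta\bar\chi\bar\psi=(-z)^k\beta_1\,\overline{v\psi/\alpha_1}$$
integrate to zero against $|\tau|^{-2}$. Adding them and taking real parts, we obtain
$$\int\big(|\psi|^2+2\Psi(\operatorname{Re}\chi)^2\big)|\tau|^{-2}=0.$$
Hence $\psi=0$ and $\chi^*=-\chi$. The only possible pole of $\chi$ in $\overline{\mathbb D}$, and therefore on the whole sphere, is at $1$, with order at most $k$. So $\chi$ has the stated form. The converse follows from (3). ∎

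## 3. The equation with general parameters

In this section $D$ is any operator with $\|D\|_\tau<1$. For $D=0$, the map $\Phi_D:\Omega_D\to\mathcal T_+$ is a diffeomorphism, by spectral factorization. We choose orientations so that its Jacobian determinant is positive. Call $D$ *folded* if $\det L_{D,\alpha}<0$ for some $\alpha\in\Omega_D$. The use of topological degree below follows Georgiou [6].

**Proposition 3.** *The map $(D,\alpha)\mapsto(D,\Phi_D(\alpha))$, defined for $\alpha\in\Omega_D$, is proper over $\{\|D\|_\tau<1\}\times\mathcal T_+$. Equation (2) has a solution for every $\sigma$. If $D$ is folded, it has at least three solutions for a nonempty open set of $\sigma$.*

*Proof.* We have
$$\int\Phi_D(\alpha)|\tau|^{-2}\ge(1-\|D\|_\tau^2)\|\alpha\|_\tau^2. \tag{5}$$
Thus preimages of compact sets are bounded. Their limit points are admissible with $\Phi_D(\alpha)>0$, so they lie in $\Omega_D$. This proves properness.

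The homotopy $\lambda D$ now shows that $\Phi_D$ has degree one, so it is onto. If $D$ is folded, the image of $\{\det L_{D,\alpha}<0\}$ is open and contains a regular value. That value has at least three preimages, and so do all nearby values. ∎

We shall find folds near polynomials that share a zero on $\mathbb T$ with their image under $D$.

**Proposition 4.** *Let $m$ be a strict pair.*

*(a) If $w$ is a pair of real polynomials with $w(1)=(1,\theta)$ and $|\theta|<1$, then $(1-z)m+\varepsilon w$ is strict for all small $\varepsilon>0$.*

*(b) Suppose that $(\alpha,D\alpha)=(1-z)m$ and $\ker L_{D,\alpha}=\mathbb Rv$. If $|Dv(1)|>|v(1)|$, then $D$ is folded.*

*Proof.* (a) Use the pointwise form $\langle m,w\rangle=m_1\bar w_1-m_2\bar w_2$. We must show that
$$|1-z|^2\langle m,m\rangle+2\varepsilon\operatorname{Re}\{(1-z)\langle m,w\rangle\}+\varepsilon^2\langle w,w\rangle$$
is positive on $\overline{\mathbb D}$. Since $\langle m,w\rangle(1)>0$ and $\operatorname{Re}(1-z)\ge0$, the middle term is at least $-C\varepsilon|1-z|^2$, and the first term absorbs it. The last term is positive near $1$. Away from $1$, the first term dominates.

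(b) The range of $w\mapsto(w(1),Dw(1))$ contains a negative vector for the form, given by $v$. It also contains a positive one, since $\Omega_D\neq\emptyset$. So it is $\mathbb R^2$. For $|\theta|<1$, choose $w\in\mathcal R_n$ with value $(1,\theta)$. By (a), $\alpha+\varepsilon w\in\Omega_D$ for small $\varepsilon>0$.

The range of $L_{D,\alpha}$ is the hyperplane $\{\Psi:\Psi(1)=0\}$. Its adjugate is therefore a nonzero multiple of $\Psi\mapsto\Psi(1)v$. By Jacobi's formula,
$$\det L_{D,\alpha+\varepsilon w}=c\,\varepsilon\big(v(1)-\theta Dv(1)\big)+O(\varepsilon^2),$$
with $c\ne0$ independent of $w$. The leading term takes both signs for $\theta\in(-1,1)$. ∎

Define the subspaces
$$V_j^\pm(D)=\{\alpha\in\mathcal R_n:(1\mp z)^j\text{ divides both }\alpha\text{ and }D\alpha\}.$$
At a double common zero, the inequality in Proposition 4 turns into an equation.

**Proposition 5.** *Suppose that $D$ is not folded and $\dim V_2^+=n-3$. Let $(\alpha,D\alpha)=(1-z)^2m$ with $m$ strict, and let $\dim\ker L_{D,\alpha}\le1$.*

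*(a) $L_{D,\alpha}$ annihilates a nonzero element of $V_1^+$.*

*(b) If $D(x\gamma)=\kappa xD\gamma$ for all $\gamma\in V_1^+$, then $|\kappa|\le1$.*

*Proof.* The four conditions defining $V_2^+$ are independent. So for $|\theta|<1$ there is a $w\in V_1^+$ such that $(w,Dw)/(1-z)$ equals $(1,\theta)$ at $z=1$. Put $\alpha_\varepsilon=\alpha+\varepsilon w$.

Every element of the range of $L_{D,\alpha_\varepsilon}$ vanishes at $1$. Hence, for small $\varepsilon\ge0$, the kernel is a line $\mathbb Rv_\varepsilon$ depending continuously on $\varepsilon$. For small $\varepsilon>0$, the pair $(\alpha_\varepsilon,D\alpha_\varepsilon)/(1-z)$ is strict by Proposition 4(a), so Proposition 4(b) gives
$$|Dv_\varepsilon(1)|\le|v_\varepsilon(1)|. \tag{6}$$

By continuity, (6) also holds at $\varepsilon=0$. Dividing $L_{D,\alpha}v_0=0$ by $(1-z)^2$ and setting $z=1$ gives
$$m_1(1)v_0(1)=m_2(1)Dv_0(1).$$
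Since $|m_2(1)|<m_1(1)$, this and (6) force $v_0(1)=Dv_0(1)=0$, proving (a).

Under the hypothesis of (b), we may take $v_\varepsilon=x\alpha_\varepsilon$. Then $(v_\varepsilon,Dv_\varepsilon)(1)=2\varepsilon(1,\kappa\theta)$, so $|\kappa\theta|\le1$ by (6). Let $\theta\to1$. ∎

## 4. Main theorems

Let $D_0$ be an interpolation operator with a strict interpolant of degree $d=n-k$. Write it as $\beta_\circ/\alpha_\circ$, where $m_\circ=(\alpha_\circ,\beta_\circ)\in\mathcal R_d^2$ is strict. Scale $m_\circ$ so that $\Phi(m_\circ)=\sigma_\circ\sigma_\circ^*$, with $\sigma_\circ$ monic of degree $d$ and with all roots in $\mathbb D$. Equation (2) returns this interpolant for
$$\sigma_\delta(z)=(z-1+\delta)^k\sigma_\circ(z),\qquad 0<\delta<1.$$
Let $R(\delta)$ be the distance, in any fixed norm, from $D_0$ to the set of operators for which (2) with $\sigma=\sigma_\delta$ does not have exactly one solution.

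**Theorem 1.** *If $k\ge2$, there are constants $c,C>0$ such that, for all small $\delta$,*
$$c\,\delta^{k-1}\le R(\delta)\le C\,\delta^{k-1}.$$
*The upper bound is realized by a perturbation of rank one that keeps the original solution and creates another.*

*Proof.* Put $r=1-\delta$ and $q_\delta=(1-rz)^k$. We use the classical cascade formula for chain-scattering matrices. For $m=(\alpha,\beta)\in\mathcal R_d\times\mathcal R_d^0$, $\gamma\in\mathcal R_k$ and $\eta\in\mathcal R_k^0$, define
$$m^\perp=(z^d\beta^*,z^d\alpha^*),\qquad M(m,\gamma,\eta)=\gamma m+\eta m^\perp\in\mathcal R_n\times\mathcal R_n^0.$$
Direct expansion gives
$$\Phi(M)=(\gamma\gamma^*-\eta\eta^*)\,\Phi(m). \tag{7}$$
If $m$ is strict and $|\eta|<|\gamma|$ on $\mathbb T$, Rouché's theorem shows that $M$ is strict exactly when $(\gamma,\eta)$ is.

*Upper bound.* Take $\eta=\delta^kz$. Let $\gamma=\gamma_0+\dots+\gamma_kz^k$ be the outer factor of $q_\delta q_\delta^*+\delta^{2k}$ with $\gamma_0>0$. On the arc $|\arg z|\le\delta/\sqrt k$ we have $|q_\delta|^2\le\delta^{2k}(1+1/k)^k\le e\,\delta^{2k}$. Jensen's formula therefore gives
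$$\log\gamma_0^2=\int\log\Big(1+\frac{\delta^{2k}}{|q_\delta|^2}\Big)\ge\frac{\delta}{11\sqrt k}. \tag{8}$$
The functional $\ell(p)=p_k-(-r)^kp_0$ annihilates $q_\delta$. Since $\gamma_0\gamma_k=(-r)^k$,
$$|\ell(\gamma)|=r^k(\gamma_0-\gamma_0^{-1})\ge r^k\log\gamma_0^2. \tag{9}$$
Thus the distance from $\gamma$ to the line $\mathbb Rq_\delta$ is at least a constant times $\delta$.

The pair $(\tilde\alpha,\tilde\beta)=M(m_\circ,\gamma,\eta)$ is strict, and $\Phi(\tilde\alpha,\tilde\beta)=\sigma_\delta\sigma_\delta^*$. It differs from $\gamma m_\circ$ by $O(\delta^k)$, and $D_0(\gamma\alpha_\circ)=\gamma\beta_\circ$. Hence $\nu=\tilde\beta-D_0\tilde\alpha$ is $O(\delta^k)$. Since $k\ge2$, the distance from $\tilde\alpha$ to $\mathbb Rq_\delta\alpha_\circ$ is still at least a constant times $\delta$.

Consequently there is a functional $\Lambda$ of norm $O(1/\delta)$ with $\Lambda(q_\delta\alpha_\circ)=0$ and $\Lambda(\tilde\alpha)=1$. The operator $D\alpha=D_0\alpha+\Lambda(\alpha)\nu$ is within $O(\delta^{k-1})$ of $D_0$. By Proposition 1, $q_\delta\alpha_\circ$ and $\tilde\alpha$ give two distinct solutions of (2).

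*Lower bound.* Existence follows from Proposition 3. By (5) and Proposition 2(a), all $\alpha\in\Omega_D$ with $\Phi_D(\alpha)=\sigma_\delta\sigma_\delta^*$ tend to $q_0\alpha_\circ$ as $(\delta,D)\to(0,D_0)$. It therefore suffices to prove uniqueness near this point.

The derivative of $M$ at $(m_\circ,q_0,0)$ is
$$(\dot m,\dot\gamma,\dot\eta)\mapsto q_0\dot m+\dot\gamma m_\circ+\dot\eta m_\circ^\perp. \tag{10}$$
The determinant $\det(m_\circ,m_\circ^\perp)=z^d\Phi(m_\circ)$ does not vanish at $1$. So on the kernel of (10), $q_0$ divides both $\dot\gamma$ and $\dot\eta$. Since $\dot\eta(0)=0$, the kernel is the line spanned by $(m_\circ,-q_0,0)$. The domain and target have dimensions $2n+2$ and $2n+1$, so $M$ is a submersion at this point.

Each solution can therefore be written $(\alpha,D\alpha)=M(m,\gamma,\eta)$, with arguments close to $(m_\circ,q_0,0)$. In (7), the first factor has all its $2k$ zeros near $1$, and the second has none there. The same is true of the factorization $\sigma_\delta\sigma_\delta^*=q_\delta q_\delta^*\,\Phi(m_\circ)$. After rescaling $m$ and $(\gamma,\eta)$ by reciprocal constants close to one, we obtain
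$$\gamma\gamma^*=q_\delta q_\delta^*+\eta\eta^*,\qquad(\gamma,\eta)\text{ strict}, \tag{11}$$
$$\Phi(m)=\Phi(m_\circ),\qquad M_2=DM_1. \tag{12}$$

The system (12) has $n+d+1$ equations in as many unknowns $(m,\eta)$, with parameters $(\gamma,D)$. Let $(\dot m,\dot\eta)$ lie in the kernel of its Jacobian at the base point. Then $q_0\dot m+\dot\eta m_\circ^\perp=(v,D_0v)$ for some $v$, and differentiating (7) gives $L_{D_0,q_0\alpha_\circ}v=0$. By Proposition 2(b), $(v,D_0v)=\chi q_0m_\circ$ with $\chi$ odd in $x$. So $(\dot m,-\chi q_0,\dot\eta)$ lies in the kernel of (10). This makes $\chi$ constant, hence zero, and then $(\dot m,\dot\eta)=0$.

By the implicit function theorem, (12) determines $m$ and $\eta$ as smooth functions of $(\gamma,D)$. For $D=D_0$, the solution is $(m_\circ,0)$ for every $\gamma$. Any two solutions of (11)–(12) near the base point thus satisfy
$$\|\eta-\tilde\eta\|\le C\|D-D_0\|\,\|\gamma-\tilde\gamma\|. \tag{13}$$

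Finally, regard (11) as defining $\gamma$ in terms of $\eta$, and differentiate. On $\mathbb T$,
$$\Big|\operatorname{Re}\frac{\dot\gamma}{\gamma}\Big|=\frac{|\operatorname{Re}(\bar\eta\dot\eta)|}{|q_\delta|^2+|\eta|^2}\le\frac{|\dot\eta|}{2|q_\delta|}.$$
Since $\int|q_\delta|^{-1}=O(\delta^{1-k})$, the Taylor coefficients of $\dot\gamma/\gamma$ are $O(\delta^{1-k}\|\dot\eta\|)$. As $\gamma$ is bounded and $\deg\dot\gamma\le k$, the same bound holds for $\dot\gamma$. Integrating along the segment from $\eta$ to $\tilde\eta$ gives
$$\|\gamma-\tilde\gamma\|\le C\delta^{1-k}\|\eta-\tilde\eta\|.$$
Together with (13), this forces the two solutions to coincide when $\|D-D_0\|<c\,\delta^{k-1}$ with $c$ small. ∎

We can now decide exactly when well-posedness is robust.

**Theorem 2.** *Let $D_0$ be an interpolation operator. All operators in some neighborhood of $D_0$ are well posed if and only if both of the following hold:*

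*(i) no interpolant has degree at most $n-2$;*

*(ii) no interpolant $\varphi$ of degree $n-1$ has a zero or a pole at $1$ or at $-1$.*

*Proof.* Assume (i) and (ii). We claim that $L_{D,\alpha}$ is nonsingular for all $D$ near $D_0$ and all $\alpha\in\Omega_D$. Otherwise there are $D_j\to D_0$ and unit vectors $\alpha_j\in\Omega_{D_j}$ and $v_j\in\ker L_{D_j,\alpha_j}$. Pass to limits $\alpha$ and $v$ along a subsequence. Then $\alpha$ is admissible for $D_0$, and $L_{D_0,\alpha}v=0$.

All zeros of $\alpha$ on $\mathbb T$ cancel in the interpolant $f=D_0\alpha/\alpha$. By (i), there is at most one, counted with multiplicity. By Proposition 2(b), there is at least one. It is therefore real, and we may assume that it is $1$. Then $\deg f=n-1$ and $v$ is a multiple of $x\alpha$, so $v(1)\ne0$ and $D_0v(1)=f(1)v(1)$.

Evaluating the equation for $v_j$ at $1$ gives
$$\alpha_j(1)v_j(1)=D_j\alpha_j(1)\,D_jv_j(1),$$
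and hence $|v_j(1)|\le|D_jv_j(1)|$. In the limit $|f(1)|\ge1$, contradicting (ii). This proves the claim.

Over a small ball about $D_0$, the map in Proposition 3 is now a proper local diffeomorphism onto a connected set. Its fibers all have the same cardinality, which is one by Proposition 2(a).

Conversely, suppose that (i) fails for an interpolant $f$. For $0<\lambda<1$, the function $\lambda f$ is a strict interpolant for $\lambda D_0$ of degree at most $n-2$. By Theorem 1, $\lambda D_0$ is a limit of operators that are not well posed. Hence so is $D_0$.

Suppose that (ii) fails, say with $|f(1)|=1$. Write $f=\beta_1/\alpha_1$ in lowest terms with $\alpha_1(0)>0$, and put $\alpha=(1-z)\alpha_1$. For $\lambda<1$ close to one, define
$$D\alpha=\lambda D_0\alpha,\qquad D(x\alpha)=\lambda^{-1}xD_0\alpha,$$
and let $D=D_0$ on a fixed complement of the span of $\alpha$ and $x\alpha$. Then $D\to D_0$ as $\lambda\to1$. The vector $v=x\alpha$ lies in $\ker L_{D,\alpha}$, and it spans this kernel by Proposition 2(b) and semicontinuity of rank. The pair $(\alpha_1,\lambda\beta_1)$ is strict, while $|Dv(1)|=\lambda^{-1}|v(1)|>|v(1)|$. By Proposition 4, $D$ is folded. ∎

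### A numerical example

Consider covariance extension, where $\tau=z^{n+1}$. If $u=(0,\dots,0,u_n)'$ with $0<|u_n|<1$, every interpolant $f$ has a zero of order $n$, so its degree is at least $n$. By Theorem 2, the well-posed pairs have nonempty interior in $\mathbb R^{n(n+1)}$.

In contrast, take white noise data $(u,U)=(0,0)$, with $n=20$ and $\sigma=(z-0.9)^{20}$. The unique solution is $P=0$. In the proof of Theorem 1, take $k=20$, $\delta=0.1$ and
$$D\alpha=\delta^{k}z\,\ell(\alpha)/\ell(\gamma).$$
This changes only the entries $u_1$ and $U_{1,20}$. By (8) and (9), each changes by less than $5\cdot10^{-17}$. The perturbed equation still has the solution $P=0$, and by (8) it has a second solution with $h'Ph>2\cdot10^{-3}$.

## 5. Uniqueness along the homotopy

The continuation method of [1] relies on well-posedness of $\lambda D$ for all $\lambda\in[0,1]$. Near generic data of positive degree at most $n-2$, we show that this property characterizes interpolation operators.

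Fix $n\ge6$ and $\tau$. For $s\in\mathcal R_n^0$, let $D_0$ be given by (3), and put $\tilde s=s/z$, $\tilde\tau=\tau/z$ and
$$G_j=\{(\alpha,\beta)\in\mathcal R_j^2:\beta\equiv s\alpha\pmod\tau\}.$$
Multiplication by $(1\mp z)^j$ identifies $G_{n-j}$ with $V_j^\pm(D_0)$. The *reversal* of a polynomial $p$ of formal degree $j$ is $p^{\rm r}=z^jp^*$. Common factors of $p$ and $p^{\rm r}$ are counted as binary forms, so that the point at infinity is included. We extend $[\cdot,\cdot]$ bilinearly to complex polynomials.

**Proposition 6.** *For all $s$ outside a proper algebraic subset of $\mathcal R_n^0$, the following hold.*

*(a) $\dim G_{n-j}=n+1-2j$ for $j=1,2,3$, and $\tilde s$ is coprime to $\tilde\tau$.*

*(b) There is an $\alpha$ with $(\alpha,D_0\alpha)=(1-z)^2(p,z\tilde p)$ such that $p\in\mathcal R_{n-2}$ and $\tilde p\in\mathcal R_{n-3}$ are coprime to their reversals, and*
$$v\mapsto t_0[\alpha,v]-t_1[D_0\alpha,D_0v]$$
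*has kernel $\mathbb C\,x\alpha$ on the complexification of $V_1^+(D_0)$, for every $(t_0:t_1)\in\mathbb{CP}^1$.*

*Proof.* The map $(\alpha,\beta)\mapsto\beta-s\alpha$ from $\mathcal R_{n-3}^2$ to $\mathbb R[z]/(\tau)$ is onto for $s=z^3$, and hence for generic $s$. This gives the dimensions in (a).

For complex $(p,\tilde p)$ and $t\in\mathbb C$, consider the linear system
$$p\tilde y\equiv\tilde py\pmod{\tilde\tau},\qquad[(1-z)p,y]=t\,[(1-z)\tilde p,\tilde y], \tag{14}$$
where $\deg y\le n-1$ and $\deg\tilde y\le n-2$. If $\tilde s\equiv\tilde p/p\pmod{\tilde\tau}$, this is the kernel equation in (b) for $(v,D_0v)=(1-z)(y,z\tilde y)$. It always has the solution $(1+z)(p,\tilde p)$. Let $Z_t$ be the algebraic cone of those $(p,\tilde p)$ for which the solution space has dimension at least two.

We first show that $Z_0$ has codimension at least two. For $t=0$, the second equation is $py^{\rm r}=p^{\rm r}y$. Let $K(p)$ be its solution space and let $\omega=\gcd(p,p^{\rm r})$. Each $y\in K(p)$ is $p/\omega$ times a form $y_0$ of degree $\deg\omega+1$ satisfying $y_0^{\rm r}=\pm y_0$, with a fixed sign. Thus
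$$K(p)=\mathbb C(1+z)p\quad\text{if }\omega=1,\qquad\dim K(p)\le2\quad\text{if }\deg\omega\le2. \tag{15}$$

We may discard the following sets of $p$, each of codimension at least two:

- those with $\deg\omega\ge3$, since a self-reciprocal factor of degree $j$ imposes at least $\lceil j/2\rceil$ conditions;
- those with $\deg\gcd(p,\tilde\tau)\ge2$;
- those for which both gcds are nontrivial, since the hyperplane $p(z_j)=0$ contains $(z-z_j)^{n-2}$, for which $\omega=1$.

For a remaining $p$ with $\omega=1$, subtracting a multiple of the known solution gives $y=0$. Then $\tilde\tau$ divides $p\tilde y$, which forces $\tilde y=0$ by degree. Such a $p$ contributes nothing to $Z_0$.

The other remaining $p$ lie in a hypersurface and are invertible modulo $\tilde\tau$. For them, membership in $Z_0$ requires $\dim K(p)=2$. Fix $y_1\in K(p)$ independent of $(1+z)p$, and let $\varrho$ be the remainder of $y_1/p$ modulo $\tilde\tau$. Membership also requires the remainder of $\tilde p\varrho$ to have degree at most $n-2$.

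This is a nontrivial linear condition on $\tilde p$. Indeed, if it held for $\tilde p=1,z,\dots,z^{n-3}$, we would get $\deg\varrho\le1$ and $y_1=\varrho p$. Then $\varrho=\varrho^{\rm r}$ would be a multiple of $1+z$, contrary to the choice of $y_1$. So $Z_0$ has codimension at least two.

Some two-dimensional subspace therefore meets $Z_0$ only at the origin. By compactness, it also meets $Z_t$ only at the origin for small $t$, so these $Z_t$ have codimension at least two. For $\lambda\ne0$,
$$Z_{\lambda^2}=\{(p,\tilde p):(p,\lambda\tilde p)\in Z_1\}.$$
It follows that the union of all $Z_t$ lies in a proper algebraic set. Choose a nonempty Zariski open set $\mathcal G$ avoiding it, on which $p$ and $\tilde p$ are coprime to $\tilde\tau$ and to their reversals. On $\mathcal G$, the solution space is also a line for $t=\infty$: the analogue of (15) determines $\tilde y$ up to a scalar, and the congruence then determines $y$.

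The map $(p,\tilde p)\mapsto\tilde p/p \bmod\tilde\tau$ has surjective derivative at $(1,z^2)$. The image of $\mathcal G$ thus contains a nonempty Zariski open set. For real $\tilde s$ in that set, $\mathcal G$ meets the linear space $\{\tilde p\equiv\tilde sp\}$. This space is defined over $\mathbb R$, so $\mathcal G$ also contains a real point of it. This proves (b) and the coprimality in (a). ∎

Let $\mathcal E$ be the union of this exceptional set and its counterpart under $z\to-z$.

**Theorem 3.** *Let $n\ge6$, and let $D_0$ be an interpolation operator with $s\notin\mathcal E$ and positive degree at most $n-2$. Then $D_0$ has a neighborhood in which every $D$ satisfies exactly one of the following.*

*(i) $D$ is an interpolation operator, possibly with different nodes, and $\lambda D$ is well posed for all $\lambda\in[0,1]$.*

*(ii) For all but at most $n-1$ values of $\lambda\in(0,1]$, equation (2) with parameters $\lambda D$ has at least three solutions for a nonempty open set of $\sigma$.*

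*Proof.* We shrink the neighborhood finitely many times. By Proposition 6(a), we may assume that $\|D\|_\tau<1$, that the spaces $V_j^\pm=V_j^\pm(D)$ vary continuously for $j=1,2$, and that
$$\dim V_1^\pm=n-1,\qquad\dim V_2^\pm=n-3,\qquad\dim(V_2^\pm\cap V_1^\mp)=n-5. \tag{16}$$
Since $\ker D_0=\mathbb R\tilde\tau$, we may also assume that $D$ is injective on $V_1^\pm$.

Suppose that $\lambda D$ is not folded for $n$ distinct values $\lambda\in(0,1]$. By Propositions 1–3, it suffices to show that $D$ is an interpolation operator.

*Step 1: a singular pencil.* Let $m_\circ\in G_{n-2}$ be a strict pair. By Proposition 2(b), $L_{\lambda D_0,(1-z)^2\alpha_\circ}$ has corank one for every $\lambda\in[0,1]$. By compactness, Proposition 5 applies to each of our $n$ operators $\lambda D$, for all $\alpha$ in a nonempty open subset of $V_2^+$. For these $\alpha$ and $t=\lambda^2$, the map
$$v\mapsto[\alpha,v]-t\,[D\alpha,Dv],\qquad v\in V_1^+, \tag{17}$$
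is not injective. Its maximal minors are polynomials in $(\alpha,t)$ of degree at most $n-1$ in $t$, so they vanish identically. Hence (17) has a nontrivial complex kernel for all $\alpha\in V_2^+$ and all $t\in\mathbb{CP}^1$.

*Step 2: the kernel is constant.* Take $\alpha\in V_2^+$ close to the polynomial in Proposition 6(b). By compactness of $\mathbb{CP}^1$, the kernel of (17) is a line for every $t$, uniformly close to one fixed line. It defines a holomorphic map from $\mathbb{CP}^1$ into an affine chart of projective space, which must be constant.

A vector $v$ spanning this line satisfies both $[\alpha,v]=0$ and $[D\alpha,Dv]=0$. Coprimality with the reversal is an open condition, so (15) and its analogue for $\tilde p$ show that $v$ is proportional to $x\alpha$ and $Dv$ to $xD\alpha$.

The linear maps $\alpha\mapsto D(x\alpha)$ and $\alpha\mapsto xD\alpha$ are thus pointwise proportional on an open ball in $V_2^+$. The second is injective, so comparing two independent vectors with their midpoint shows that the factor is constant. Arguing in the same way at $-1$, we get
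$$D(x\alpha)=\kappa_+xD\alpha\quad\text{on }V_2^+,\qquad D(\alpha/x)=\kappa_-(D\alpha)/x\quad\text{on }V_2^-, \tag{18}$$
with $\kappa_\pm$ close to one.

*Step 3: the factors equal one.* By (16), there is a nonzero $\alpha\in V_2^+\cap V_1^-$. By (18), $x\alpha\in V_2^-$ and $D\alpha=\kappa_-\kappa_+D\alpha$. Hence $\kappa_+\kappa_-=1$.

The first identity in (18) therefore also holds on $x^{-1}V_2^-$, which is contained in $V_1^+\cap V_1^-$. By (16),
$$\dim(V_2^++x^{-1}V_2^-)\ge2(n-3)-(n-5)=n-1.$$
So that identity holds on all of $V_1^+$. Proposition 5(b), applied to one of our operators $\lambda D$, gives $\kappa_+\le1$. By symmetry $\kappa_-\le1$, and therefore $\kappa_+=\kappa_-=1$.

*Step 4: recovering the nodes.* Let $(1-z)\gamma\in V_1^+$, and write $D((1-z)\gamma)=(1-z)\eta$. By Step 3, $D((1+z)\gamma)=(1+z)\eta$. Hence $D\gamma=\eta$ and $D(z\gamma)=z\eta$. The commutator
$$\gamma\mapsto zD\gamma-D(z\gamma),\qquad\gamma\in\mathcal R_{n-1},$$
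thus vanishes on a hyperplane and has rank at most one.

For $D_0$, this commutator is nonzero because $\dim G_{n-1}<n$, and its range is $\mathbb R\tau$. For $D$, its range is therefore spanned by a monic polynomial $\hat\tau$ of degree $n+1$ close to $\tau$, with $\hat\tau(0)=0$. By induction, $D(z^j)\equiv z^jD1\pmod{\hat\tau}$ for $j\le n$, which is (3). By continuity, the zeros of $\hat\tau$ lie in $\mathbb D$ and $\|D\|_{\hat\tau}<1$. ∎

For every choice of nodes, the hypotheses of Theorem 3 hold on a nonempty open set of data. Indeed, the map from pairs of degree at most $n-2$ to their interpolation data is a submersion at the strict pair $(1,z^3/2)$.

## 6. Comparison with earlier results

The uniqueness and diffeomorphism theorems in [1–4] concern parameters of the form (3), and those in [9] concern operators commuting with a compressed shift. They show that small errors in the *data* preserve uniqueness. The results here concern errors in $(u,U)$ that break this structure.

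Theorem 2 extends uniqueness to an open subset of the full parameter space and identifies exactly which interpolation problems lie in its interior. Theorem 1 shows that the extension fails whenever a strict interpolant saves two or more states, a situation the rank of $P$ is used to detect in [1]. Nonuniqueness is also known for a multivariable problem with a matrix-valued prior [11]. There the moment conditions are exact, whereas here the problem is scalar and the parameters are perturbed.

Theorem 3 is local, assumes generic data, and allows up to $n-1$ exceptional values of $\lambda$. We have not determined whether such values occur, that is, whether well-posedness at $\lambda=1$ alone forces the interpolation structure near these data.
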